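\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Bernstein-type Inequalities for the Log-likelihood Function of Strongly Rayleigh Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-likelihood of $n$ independent Bernoulli variables is known to satisfy a Bernstein-type inequality that does not involve their parameters. We prove that the same inequality, up to an absolute constant, holds for the joint log-likelihood under every strongly Rayleigh law. This class includes determinantal measures, weighted spanning trees and Bernoulli variables conditioned on their sum. In particular the variance of the log-likelihood is $O(n)$, which is a discrete counterpart of the theorem of Bobkov and Madiman on log-concave densities. Log-concavity of the generating polynomial is not sufficient: it allows a variance of order $n\log^2 n$. Our main estimate depends only on the expected number of ones, and it extends to projection determinantal processes on arbitrary spaces.
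\end{abstract}

\section{Introduction}
Let $X=(X_1,\dots,X_n)$ be a vector of possibly dependent Bernoulli variables, with joint mass function $\mu$ and entropy $H(\mu)=-\E\log\mu(X)$. Write $p_i=\E X_i$ and $k=\sum_i p_i$. We ask under which forms of dependence
\begin{align}
\PP\big(|\log\mu(X)+H(\mu)|\ge n\epsilon\big)\le 2e^{-\kappa(\epsilon)n} \label{goal}
\end{align}
holds with a rate $\kappa(\epsilon)>0$ that is the same for all $n$ and all values of the model parameters.

For independent variables, \eqref{goal} was proved by \cite{zhao20}, who used it to remove boundary assumptions from the theory of likelihood methods for networks. \cite{ren} sharpened the constants, and \cite{zhao22} found the optimal dependence on the number of categories for multinoulli variables. The bound is a uniform, finite-sample form of the asymptotic equipartition property. Some restriction on the dependence is necessary, since for an equal mixture of a point mass and the uniform law the variance of $\log\mu(X)$ has order $n^2$. In $\mathbb{R}^n$, \cite{bm} showed that log-concavity of the density gives a variance of order at most $n$, and \cite{fmw} gave the sharp deviation bounds. \cite{hhps} call for discrete analogues of this theorem, and prove one for conjugacy-invariant random walks on groups.

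We consider the \emph{strongly Rayleigh} laws of \cite{bbl}. These are the laws whose generating polynomial $g(z)=\E\prod_i z_i^{X_i}$ is \emph{stable}, meaning that $g(z)\ne0$ whenever all $z_i$ have positive imaginary part. Examples are independent Bernoulli variables, with or without conditioning on their sum, the indicators of independent multinoulli variables, determinantal measures with Hermitian kernels, weighted spanning trees, and the symmetric exclusion process run from a fixed configuration.

Two existing tools apply to these laws. If $\log\mu$ is $\beta$-Lipschitz for the Hamming distance, then Theorem 3.2 of \cite{pp} gives
\begin{align*}
\PP\big(|\log\mu(X)+H(\mu)|> t\big)\le 5\exp\left\{-\frac{t^2}{16\beta(t+2k\beta)}\right\}.
\end{align*}
The constant $\beta$ is unbounded over the class, and the later concentration bounds of \cite{cgm}, \cite{hs} and \cite{ercan} also require control of increments. Alternatively, suppose that $\sum_iX_i=k$ almost surely. The chain that removes a random one and resamples its position has spectral gap at least $1/k$ \citep{alov}. The new position takes at most $n$ values, so its log-likelihood has variance $O(\log^2n)$, and therefore
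\begin{align}
\Var\log\mu(X)=O(k\log^2 n). \label{poincare}
\end{align}
This is free of parameters, but for $k$ of order $n$ it exceeds the variance of the independent case by a factor $\log^2n$. It holds more generally when $g$ is strongly log-concave, and we show below that in this larger class the factor cannot be removed.

In this paper we prove \eqref{goal} for all strongly Rayleigh laws, with $\kappa(\epsilon)$ of the same order $\epsilon^2/(1+\epsilon)$ as under independence. To our knowledge, a uniform linear bound on the variance was not known even for determinantal measures. We prove more: $\log\mu(X)$ differs from the statistic $\sum_iX_i\log p_i$ studied by \cite{zhao20} by a variable whose fluctuations are $O(\sqrt{k})$, however large $n$ is.

\section{Main Result}\label{sec:main}
We drop the coordinates with $p_i=0$ and put
\begin{align*}
W=\log\mu(X)-\sum_{i=1}^nX_i\log p_i .
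\end{align*}
The letter $C$ denotes a positive absolute constant whose value may change.

\begin{theorem}\label{main}
Let $\mu$ be strongly Rayleigh. For every $\lambda\ge-1$,
\begin{align}
\E e^{\lambda(W-\E W)}&\le e^{Ck\lambda^2}, \label{mgfW}\\
\E e^{\lambda(\log\mu(X)+H(\mu))}&\le e^{Cn\lambda^2}. \label{mgfL}
\end{align}
Consequently $\Var\log\mu(X)\le Cn$ and, for every $t>0$,
\begin{align}
\PP\big(|\log\mu(X)+H(\mu)|\ge t\big)\le2\exp\left\{-\frac{t^2}{C(n+t)}\right\}. \label{tail}
\end{align}
The last two statements also hold for $W-\E W$, with $k$ in place of $n$.
\end{theorem}

The central task is to bound $\E[W\mid X_i=1]-\E W$, which amounts to differentiating the mean of $W$ as $\mu$ is tilted. A coupling bounds the change over a tilt of size $t$ by $Ckt\log(1/t)$, and this gives no bound on the derivative. We show that the mean is almost convex along tilts (Lemma~\ref{convex}), so that a single difference quotient controls the derivative (Lemma~\ref{influence}). The reason is that there is exact convexity under thinning (Lemma~\ref{thin}), and once most of the ones have been revealed, a tilt is nearly the same as a change of thinning probabilities.

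We may assume that $\mu$ has full support. Indeed, flipping each coordinate independently with probability $\delta<1/2$ replaces $z_i$ in $g$ by $(\delta+(1-\delta)z_i)/(1-\delta+\delta z_i)$ and multiplies the result by $\prod_i(1-\delta+\delta z_i)$. This preserves stability. For $\lambda>-1$ both sides of \eqref{mgfW} and \eqref{mgfL} converge as $\delta\to0$, and we can then let $\lambda\downarrow-1$.

Identify $X$ with the subset $\{i:X_i=1\}$ of $[n]=\{1,\dots,n\}$, and write $z^S=\prod_{i\in S}z_i$ and $\partial^T=\prod_{i\in T}\partial_i$. A scalar used as a vector stands for the constant vector. Inequalities and absolute values of vectors are coordinatewise in this section. For $T\subseteq[n]$ and $z\ge0$, let $g_T=\partial^Tg>0$ and define the following functions of $(T,z)$:
\begin{align*}
c_i=\partial_i\log g_T,\qquad R_{ij}=-\partial_i\partial_j\log g_T,\qquad Q_{ij}=R_{ij}/c_i ,
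\end{align*}
with $Q_{ij}=0$ for $i\in T$. Thus $c_i(\emptyset,1)=p_i$, and $c_i=R_{ij}=0$ for $i\in T$. For $z>0$ let
\begin{align*}
\mu_{T,z}(S)=\mu(S)z^{S\setminus T}/g_T(z),\qquad S\supseteq T .
\end{align*}
Derivatives and positive rescalings preserve stability, so $S\setminus T$ is strongly Rayleigh under $\mu_{T,z}$. Its indicators have means $z_ic_i$ and covariances
\begin{align}
z_ic_i\mathbf{1}_{\{i=j\}}-z_iz_jR_{ij}. \label{cov}
\end{align}
We use two published facts.
\begin{itemize}
\item[(F1)] The homogenization of a stable polynomial with nonnegative coefficients is stable \citep[Theorem 4.5]{bbl}. By rotating the variables, it follows that $g_T(z)\ne0$ whenever $1,z_1,\dots,z_n$ lie in an open half-plane whose boundary contains $0$.
\item[(F2)] If $S$ is strongly Rayleigh, its conditional laws given $i\in S$ and given $i\notin S$ have a coupling $(S^1,S^0)$ in which $S^0$ consists of $S^1\setminus\{i\}$ and at most one further element \citep[Proposition 2.2]{pp}.
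\end{itemize}
The first inequality in part (c) of the next lemma is the self-concordance of hyperbolic barriers \citep{guler}.

\begin{lemma}\label{stable}
Let $z>0$ and $\theta\in\mathbb{R}^n$. Functions without arguments are evaluated at $(T,z)$.
\begin{itemize}
\item[(a)] $R$ is positive semidefinite, $0\le R_{ij}\le c_ic_j$, $Qz\le1$, and $\sum_iz_ic_i(Q\theta)_i^2\le\theta^\top R\theta$.
\item[(b)] If $0<\alpha\le1$, $T'\supseteq T$ and $z'\ge\alpha z$, then $c_i(T',z')\le c_i/\alpha$. In particular, $c_i\le p_i/\alpha$ when $z\ge\alpha$.
\item[(c)] If $|\theta|\le\rho z$ with $\rho\le1/2$, then $\theta^\top R(T,z+\theta)\theta\le4\theta^\top R\theta$ and, for $i\notin T$,
\begin{align*}
\left|\frac{c_i(T,z)}{c_i(T,z+\theta)}-1-(Q\theta)_i\right|\le4\rho^2 .
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
For nonreal $s$, the numbers $1$ and $z_i+s\theta_i$ lie on the same side of the line $s\mathbb{R}$. By (F1), $g_T(z+s\theta)=g_T(z)\prod_l(1+sx_l)$ with real $x_l$. Hence
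\begin{align*}
\theta^\top R(T,z+s\theta)\theta=\sum_l\frac{x_l^2}{(1+sx_l)^2},
\end{align*}
and $R$ is positive semidefinite. If $|\theta|\le\rho z$, then $|x_l|\le\rho$, because $g_T$ has no zero in the positive orthant. This gives the first part of (c).

By (F2), the indicator of $i$ has nonpositive covariance with every other indicator and nonnegative covariance with $|S|$. In view of \eqref{cov} and $R_{ii}=c_i^2$, this means that $R_{ij}\ge0$ and $Qz\le1$. Also $R_{ij}=c_ic_j-\partial_i\partial_jg_T/g_T\le c_ic_j$. Put $v_i=z_i(Q\theta)_i$. Since the matrix \eqref{cov} is positive semidefinite, $v^\top Rv\le\sum_iz_ic_i(Q\theta)_i^2=v^\top R\theta$. The Cauchy--Schwarz inequality for $R$ then gives $v^\top R\theta\le\theta^\top R\theta$, which completes (a).

The identity $c_j\{c_i(T\cup\{j\},z)-c_i\}=\partial_jc_i=-R_{ij}$ shows that $c_i$ is nonincreasing in $T$ and in $z$. The bound $Qz\le1$, used at the point $\alpha z$, shows that $\alpha c_i(T,\alpha z)$ is nondecreasing in $\alpha$. This proves (b).

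For $i\notin T$, write $g_T=f+z_ig_{T\cup\{i\}}$, where $f$ does not involve $z_i$. By (F1), neither $g_T$ nor $g_{T\cup\{i\}}$ vanishes when all variables have positive real part. In that region $\operatorname{Re}(f/g_{T\cup\{i\}})\ge0$, and so $\operatorname{Re}(1/c_i)>0$. Thus $c_i(T,z)/c_i(T,z+s\theta)=1+s(Q\theta)_i+\cdots$ is analytic with positive real part for $|s|<1/\rho$. By Carath\'eodory's coefficient inequality, its $l$-th Taylor coefficient has modulus at most $2\rho^l$. Summing over $l\ge2$ completes (c).
\end{proof}

In particular $\log g$ is concave on the positive orthant, so that
\begin{align}
g(z)\le\exp\Big\{\sum_ip_i(z_i-1)\Big\},\qquad z>0. \label{tangent}
\end{align}

We reveal the ones in continuous time. The construction is a version of the Poisson--F\"ollmer process \citep{kl} and of the negative-fields localization of \cite{ce}. Fix $T$ and vectors $0\le a<z$, and put $w=z-a$. Draw $S$ from $\mu_{T,z}$, and give each $i\in S\setminus T$ an independent mark, uniform on $[0,z_i]$. For $b\in[0,1]$, let $z(b)=z-bw$, and let $T_b$ consist of $T$ and those $i$ whose mark exceeds $z_i(b)$. We call this \emph{the process from $(T,z)$ to $a$}. Given its history at time $b<1$, the law of $S$ is $\mu_{T_b,z(b)}$. Hence $i$ is added at rate $w_ic_i(T_b,z(b))$, and $(T_b,z(b))$ has generator $\sum_iw_i\A_i$, where
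\begin{align*}
\A_i=c_i\nabla_i-\partial_i,\qquad \nabla_i\Psi(T,z)=\Psi(T\cup\{i\},z)-\Psi(T,z).
\end{align*}
The final set $T_1$ is a thinning of $S$, and
\begin{align}
P_a\Psi(T,z):=\E\Psi(T_1,a)=\frac1{g_T(z)}\sum_{B\cap T=\emptyset}(z-a)^Bg_{T\cup B}(a)\Psi(T\cup B,a). \label{kernel}
\end{align}
Differentiating this finite sum gives
\begin{align}
-\frac{\partial}{\partial a_i}P_a\Psi=P_a\A_i\Psi. \label{forward}
\end{align}

Call $\Psi$ \emph{harmonic} if $\A_i\Psi=0$ for all $i$. Such a function is a martingale along the process, and two harmonic functions satisfy
\begin{align}
\A_i(\Psi_1\Psi_2)=c_i\nabla_i\Psi_1\nabla_i\Psi_2. \label{product}
\end{align}
By the quotient rule, $\partial^Th/g_T$ is harmonic for every multiaffine polynomial $h$. This covers $c_i$ and $\partial_i\partial_jg_T/g_T$. It also covers $P_a\Psi$ for fixed $a$, with $h=\sum_S(z-a)^Sg_S(a)\Psi(S,a)$. Define
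\begin{align*}
F(T,z)=\log\frac{g_T(z)}{p^T},\qquad G_a=P_aF .
\end{align*}
Then $F(X,0)=W$, and $G_0(T,z)$ is the mean of $F(S,0)$ under $\mu_{T,z}$. By Lemma~\ref{stable}(b),
\begin{align}
\nabla_iF=\log(c_i/p_i)\le\log(1/\alpha)\qquad\text{for }i\notin T,\ z\ge\alpha,\ 0<\alpha\le1. \label{onesided}
\end{align}

Part (a) below is a multivariate form of the convexity of relative entropy under thinning. For one variable see \cite{yu}, and see \cite{kav} for a treatment by the Poisson--F\"ollmer process.

\begin{lemma}\label{thin}
Let $0<\alpha\le1/2$, $\alpha\le a\le1$ and $a<z$. Put $L=\log(1/\alpha)$, $w=z-a$ and $N=(\max_iw_i)\{k+L^2\sum_ic_i(T,z)\}$.
\begin{itemize}
\item[(a)] $G_a(T,z)$ is convex as a function of $a$.
\item[(b)] $|G_0(T,z)-G_a(T,z)|\le L\sum_ia_ic_i(T,z)+\alpha k$.
\item[(c)] At every time in the process from $(T,z)$ to $a$, we have $\E\sum_iw_ic_i(\nabla_iG_a)^2\le N$.
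\item[(d)] If $z\le1$, then for every $\theta\in\mathbb{R}^n$,
\begin{align*}
\left|\frac{d}{ds}\Big|_{s=0}\big\{G_{a+s\theta}(T,z+s\theta)-\log g_T(z+s\theta)\big\}\right|\le3L\sqrt{N\,\theta^\top R(T,z)\theta}.
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\A_iF=c_i\log(c_i/p_i)-c_i$. For $i,j\notin T$ let $r_{ij}=R_{ij}/(c_ic_j)\in[0,1]$. Adding $j$ to $T$ multiplies $c_i$ by $1-r_{ij}$, so
\begin{align*}
\A_j\A_iF=c_ic_j\{(1-r_{ij})\log(1-r_{ij})+r_{ij}\}=c_ic_j\sum_{l\ge2}\frac{r_{ij}^l}{l(l-1)}.
\end{align*}
The entries with $i$ or $j$ in $T$ are zero. This matrix is positive semidefinite by Lemma~\ref{stable}(a) and the Schur product theorem. By \eqref{forward}, the Hessian of $G_a$ in $a$ is an average of such matrices.

(b) By \eqref{forward}, $G_0-G_a=\int_0^1\sum_ia_iP_{ra}\A_iF\,dr$. At the point $ra$, the inequality $x\log(x/y)-x\ge-y$ with $y=\alpha p_i$, together with \eqref{onesided}, gives
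\begin{align*}
-Lc_i-\alpha p_i\le\A_iF\le(L-\log r-1)c_i .
\end{align*}
Now use $P_{ra}c_i=c_i$ and integrate over $r$.

(c) Write $G=G_a$. Differentiating $\A_jG=0$ in $z_i$ gives $\A_j\partial_iG=R_{ij}\nabla_jG$. Fix a state and let $x$ be the value of $\nabla_iG$ there. The function
\begin{align*}
c_i(\nabla_iG-x)^2=c_i(\nabla_iG)^2-2x\,\partial_iG+x^2c_i
\end{align*}
is nonnegative, and it vanishes at that state together with its first derivatives in $z$. Its image under $\A_j$ is therefore nonnegative there. This proves
\begin{align*}
\A_j\{c_i(\nabla_iG)^2\}\ge2R_{ij}\nabla_iG\,\nabla_jG .
\end{align*}
Multiply by $w_iw_j$ and sum. Since $R$ is positive semidefinite, the expectation in (c) is nondecreasing in time. At time $1$ we have $\nabla_iG=\nabla_iF$, and $c_i\log^2(c_i/p_i)\le p_i+L^2c_i$ by \eqref{onesided} and the bound $x\log^2x\le1$ on $[0,1]$. As $c_i$ is a martingale, (c) follows.

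(d) The function $\ell=\sum_i\theta_ic_i$ is harmonic, and $\nabla_i\ell=-(Q\theta)_i$. The factors $(z-a)^B$ in \eqref{kernel} do not change with $s$. The derivative in (d) is therefore the covariance of $F(T_1,a)$ and $\ell(T_1,a)$, which by \eqref{product} equals
\begin{align}
-\int_0^1\E\sum_iw_ic_i(\nabla_iG_a)(Q\theta)_i\,db. \label{covint}
\end{align}
Let $m(b)=\E\,\theta^\top R(T_b,z(b))\theta$. The function $\theta^\top R\theta-\ell^2$ is harmonic, and $z(b)\ge(1-b+\alpha)w$. By \eqref{product} and Lemma~\ref{stable}(a),
\begin{align*}
m'(b)=\E\sum_iw_ic_i(Q\theta)_i^2\le\frac{m(b)}{1-b+\alpha}.
\end{align*}
So $(1-b+\alpha)m(b)$ is nonincreasing, and $m'(b)\le(1+\alpha)m(0)/(1-b+\alpha)^2$. By (c) and Cauchy--Schwarz, the absolute value of \eqref{covint} is at most
\begin{align*}
\sqrt N\int_0^1\sqrt{m'(b)}\,db\le\sqrt{(1+\alpha)Nm(0)}\,\log(1+1/\alpha)\le3L\sqrt{Nm(0)}. &\qedhere
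\end{align*}
\end{proof}

The next lemma is the main step. The vector $\theta(b)$ in its proof plays the role of the derivative flow in gradient estimates for diffusions.

\begin{lemma}\label{convex}
Let $u\in[-1,1]^n$ and $\phi(s)=G_0(\emptyset,1+su)$. For $0<t\le2^{-17}$,
\begin{align*}
\phi(2t)-2\phi(t)+\phi(0)\ge-Ck\,t^{19/18}.
\end{align*}
\end{lemma}
\begin{proof}
Set
\begin{align*}
M=\lfloor t^{-1/17}\rfloor,\qquad\epsilon=M^{-4},\qquad\alpha=t/M,\qquad L=\log(1/\alpha),\qquad\rho=2t/\epsilon^2 .
\end{align*}
Then $M\ge2$ and $t\le\epsilon^4/M$. It follows that $\epsilon\le1/16$, $\alpha\le\epsilon^4$, $\rho\le\epsilon^2$ and $\rho^2\le4\alpha$.

\emph{Step 1: a direction that follows the tilt.} Run the process from $(\emptyset,1)$ to $0$. For $0\le b\le1-\epsilon$, let $\theta(b)$ be the continuous solution of
\begin{align*}
\theta'(b)=-Q(T_b,1-b)\theta(b),\qquad\theta(0)=u .
\end{align*}
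The entries of $Q$ are nonnegative and its row sums are at most $1/(1-b)$. Gronwall's inequality gives $|\theta(b)|\le1/(1-b)$. Moreover,
\begin{align*}
\frac d{db}\E\sum_ic_i\theta_i^2&=-2\E\,\theta^\top R\theta\le0,\\
\frac d{db}\E\,\theta^\top R\theta&=\E\sum_ic_i(Q\theta)_i^2+2\E\,\theta^\top R\theta'=-\E\sum_ic_i(Q\theta)_i^2\le0,
\end{align*}
where the generator is applied to $\theta^\top R\theta$ as in Lemma~\ref{thin}(d). At time $0$ we have $u^\top Ru\le\sum_{ij}R_{ij}\le k$. Hence, at all times,
\begin{align}
\E\sum_ic_i=k,\qquad\E\sum_ic_i\theta_i^2\le k,\qquad\E\,\theta^\top R\theta\le k. \label{energy}
\end{align}

\emph{Step 2: moving the tilt to time $1-\epsilon$.} Fix $s\in[0,2t]$ and let $\zeta=1-b+s\theta(b)$. Note that $|s\theta(b)|\le\rho(1-b)$. Since $G_\alpha$ is harmonic,
\begin{align*}
\frac d{db}\E G_\alpha(T_b,\zeta)=\E\sum_i\Big[c_i(T_b,1-b)-\{1+s(Q\theta)_i\}c_i(T_b,\zeta)\Big]\nabla_iG_\alpha(T_b,\zeta),
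\end{align*}
with $Q$ evaluated at $(T_b,1-b)$. By Lemma~\ref{stable}(c), the square bracket has absolute value at most $4\rho^2c_i(T_b,\zeta)$. By Lemma~\ref{stable}(b), $c_i(T_b,\zeta)\le2c_i(T_b,1-b)$. The coordinates of $\zeta-\alpha$ are within a factor $2$ of each other, so Lemma~\ref{thin}(c), used at its initial time, gives
\begin{align*}
\sum_ic_i(\nabla_iG_\alpha)^2\le2\Big(k+L^2\sum_ic_i\Big)\qquad\text{at }(T_b,\zeta).
\end{align*}
By Cauchy--Schwarz and \eqref{energy}, the derivative has absolute value at most $C\rho^2Lk\le C\alpha Lk$.

From now on write $T=T_{1-\epsilon}$, $\theta=\theta(1-\epsilon)$ and $a=\alpha(1+|\theta|)$. Integrate over $b$. Then use Lemma~\ref{thin}(b) to compare $G_0$ with $G_\alpha$ at $(\emptyset,1+su)$, and to compare $G_0$ with both $G_\alpha$ and $G_a$ at $(T,\epsilon+s\theta)$. Since $\E\sum_ic_i|\theta_i|\le k$ by \eqref{energy}, we obtain
\begin{align}
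|\phi(s)-\E G_a(T,\epsilon+s\theta)|\le C\alpha Lk,\qquad0\le s\le2t. \label{transport}
\end{align}

\emph{Step 3: exchanging the tilt for a thinning.} For $0\le s\le2t$ and $|r|\le\alpha$, let
\begin{align*}
\Phi(s,r)=G_{a+r\theta}(T,\epsilon+s\theta)-\log g_T(\epsilon+s\theta).
\end{align*}
On this rectangle, $\alpha\le a+r\theta\le3\alpha/\epsilon<\epsilon/2\le\epsilon+s\theta\le2\epsilon$. Lemma~\ref{thin}(a) shows that $\Phi$ is convex in $r$. Lemma~\ref{thin}(d) and Lemma~\ref{stable}(b),(c) show that
\begin{align*}
|(\partial_s+\partial_r)\Phi|\le\eta:=CL^2\Big\{\epsilon\Big(k+\sum_ic_i\Big)\theta^\top R\theta\Big\}^{1/2},
\end{align*}
with $c_i$ and $R$ evaluated at $(T,\epsilon)$. By \eqref{energy}, $\E\eta\le CL^2k\sqrt\epsilon=CL^2k/M^2$.

For $\alpha\le s\le2t-\alpha$, moving along a diagonal gives $\Phi(s\pm\alpha,0)\ge\Phi(s,\mp\alpha)-\alpha\eta$. By convexity in $r$,
\begin{align*}
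\Phi(s+\alpha,0)-2\Phi(s,0)+\Phi(s-\alpha,0)\ge-2\alpha\eta .
\end{align*}
Sum this over $s=j\alpha$, $1\le j\le2M-1$, with weights $M-|M-j|$, whose total is $M^2$. The result is
\begin{align*}
\Phi(2t,0)-2\Phi(t,0)+\Phi(0,0)\ge-2M^2\alpha\eta .
\end{align*}
By Lemma~\ref{stable}(c), the corresponding second difference of $\log g_T(\epsilon+s\theta)$ is at least $-4t^2\theta^\top R\theta$. Taking expectations and using \eqref{transport},
\begin{align*}
\phi(2t)-2\phi(t)+\phi(0)\ge-Ck(\alpha L^2+t^2).
\end{align*}
Finally, $\alpha L^2\le Ct^{18/17}\log^2(1/t)\le Ct^{19/18}$.
\end{proof}

The coupling argument in the following proof is in the spirit of the Wasserstein continuity of entropy studied by \cite{pw}.

\begin{lemma}\label{influence}
Let $d_i=\E[W\mid X_i=1]-\E W$. There is an absolute constant $\gamma\in(0,1/12]$ such that $\sum_ip_ie^{3\gamma|d_i|}\le Ck$.
\end{lemma}
\begin{proof}
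Take a nonempty $A\subseteq[n]$ and write $\sum_{i\in A}p_i=\delta k$. Let $u_i=\operatorname{sign}(d_i)$ on $A$ and $u_i=0$ elsewhere, so that $\phi'(0)=\sum_{i\in A}p_i|d_i|$. Put $t=2^{-17}\delta^{18}$, $\alpha=\delta t$ and $L=\log(1/\alpha)$. By Lemma~\ref{convex}, the quotient $(\phi(s)-\phi(0))/s$ exceeds its value at $2s$ by at most $Cks^{1/18}$. Summing over $s=t/2,t/4,\dots$ gives
\begin{align}
\phi'(0)\le\frac{\phi(t)-\phi(0)}t+C\delta k. \label{secant}
\end{align}

If $\Psi$ is a $1$-Lipschitz function of sets, then $|\nabla_iP_0\Psi|\le2$ by (F2). Hence $|\partial_iP_0\Psi(\emptyset,z)|\le4p_i$ for $z\ge1/2$, and the means of $\Psi$ under $\mu$ and $\mu_{\emptyset,1+tu}$ differ by at most $4\alpha k$. By Kantorovich duality, there is a coupling of $X\sim\mu$ and $S\sim\mu_{\emptyset,1+tu}$ with $\E|X\triangle S|\le4\alpha k$. Use this $S$ to run the process from $(\emptyset,1+tu)$ to $\alpha$. Then $\E|S\setminus T_1|=\alpha\sum_ic_i(\emptyset,1+tu)\le2\alpha k$, and so $\E|X\triangle T_1|\le6\alpha k$.

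For $U\subseteq[n]$ define $q(U)=\sum_{B\subseteq U}g_B(\alpha)(\alpha p)^{U\setminus B}$. By Taylor's formula and \eqref{tangent}, the total mass of $q$ is at most $g(1+\alpha)e^{\alpha k}\le e^{2\alpha k}$. Keeping only the term $B=X\cap T_1$ in $q(X)$ and using \eqref{onesided},
\begin{align*}
\log\frac{q(X)}{p^X}\ge F(X\cap T_1,\alpha)-L|X\setminus T_1|\ge F(T_1,\alpha)-L|X\triangle T_1| .
\end{align*}
Jensen's inequality gives $\E\log\{q(X)/\mu(X)\}\le2\alpha k$. Therefore
\begin{align*}
G_\alpha(\emptyset,1+tu)=\E F(T_1,\alpha)\le\E W+2\alpha k+6\alpha Lk .
\end{align*}
By Lemma~\ref{thin}(b), $\phi(t)-\phi(0)\le C\alpha Lk$. Substituting in \eqref{secant},
\begin{align*}
\sum_{i\in A}p_i|d_i|\le C\delta k\log(e/\delta).
\end{align*}
For $A=\{i:|d_i|\ge x\}$ this gives $\sum_{i\in A}p_i\le ke^{1-x/C}$. Integrating this tail bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
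First let $|\lambda|>0$ be smaller than a suitable absolute constant, and put $\epsilon=\lambda^2$. Run the process from $(\emptyset,1)$ to $0$, with $S=X$. The elements $i\in X$ are added at independent uniform times $\tau_i$. Write $T=T_{1-\epsilon}$ and
\begin{align}
W-\E W=Y+(\Delta-\E[\Delta\mid T]),\qquad Y=G_0(T,\epsilon)-\E W,\quad\Delta=W-F(T,\epsilon). \label{split}
\end{align}

We start with the jumps of the martingale $G_0(T_b,1-b)$. At the state $(T_b,1-b)$, consider the indices outside $T_b$. Let $v_i=\log(c_i/p_i)$ and $\tilde Q=(1-b)Q$. Let $\tilde W$ and $\tilde d_i$ be the analogues of $W$ and $d_i$ for the conditional law of $X\setminus T_b$, whose marginals are $(1-b)c_i$. Then $W=F(T_b,1-b)+\tilde W+\sum_{i\in X\setminus T_b}v_i$. By \eqref{cov},
\begin{align*}
\nabla_iG_0=\tilde d_i+v_i-(\tilde Qv)_i .
\end{align*}
Lemma~\ref{influence} gives $\sum_ic_ie^{3\gamma|\tilde d_i|}\le C\sum_ic_i$. By \eqref{onesided}, $c_ie^{|v_i|/4}\le p_i+(1-b)^{-1/4}c_i$. The matrix $\tilde Q$ is substochastic and $c_i\tilde Q_{ij}$ is symmetric, so Jensen's inequality gives
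\begin{align*}
\sum_ic_i\big(e^{3\gamma|(\tilde Qv)_i|}-1\big)\le\sum_ic_i\big(e^{3\gamma|v_i|}-1\big).
\end{align*}
Combining these three bounds by convexity of the exponential,
\begin{align}
\sum_ic_ie^{\gamma|\nabla_iG_0|}\le k+C(1-b)^{-1/4}\sum_ic_i. \label{jumps}
\end{align}

Let $V=\int_0^{1-\epsilon}(1-b)^{-1/4}\sum_ic_i\,db$. The exponential martingale of the jump process gives
\begin{align*}
\E\exp\Big\{\lambda Y-\int_0^{1-\epsilon}\sum_ic_i\big(e^{\lambda\nabla_iG_0}-1-\lambda\nabla_iG_0\big)\,db\Big\}=1 .
\end{align*}
For $|\lambda|\le\gamma$ we have $e^{\lambda x}-1-\lambda x\le(\lambda/\gamma)^2e^{\gamma|x|}$. By \eqref{jumps}, there is an absolute constant $C_1$ with
\begin{align}
\E e^{\lambda Y-C_1\lambda^2(k+V)}\le1. \label{super}
\end{align}
Let $f(b)=4C_1\lambda^2(1-b)^{-1/4}\mathbf{1}_{\{b\le1-\epsilon\}}$. For small $|\lambda|$ we have $f\le4C_1|\lambda|^{3/2}\le1$, and hence $1-e^{-f}\ge f/2$. A second exponential martingale gives
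\begin{align*}
\E\exp\Big\{2C_1\lambda^2V-\sum_{i\in X}f(\tau_i)\Big\}\le\E\exp\Big\{\int_0^1(1-e^{-f})\sum_ic_i\,db-\sum_{i\in X}f(\tau_i)\Big\}=1 .
\end{align*}
By \eqref{tangent}, $\E\exp\{\sum_{i\in X}f(\tau_i)\}=g(\int_0^1e^f\,db)\le e^{Ck\lambda^2}$. Cauchy--Schwarz yields $\E e^{C_1\lambda^2V}\le e^{Ck\lambda^2}$. A second application, with \eqref{super}, yields $\E e^{\lambda Y/2}\le e^{Ck\lambda^2}$.

Next consider $\Delta$. By \eqref{onesided}, $\Delta\le F(X,\epsilon)-F(T,\epsilon)\le|X\setminus T|\log(1/\epsilon)$. Hence
\begin{align*}
\E e^{\Delta/2}\le g(1-\epsilon+\sqrt\epsilon)\le e^{|\lambda|k}.
\end{align*}
In the other direction, summing over the values of $T$ and $B=X\setminus T$,
\begin{align*}
\E e^{-\Delta}=\sum_T(1-\epsilon)^{|T|}g_T(\epsilon)\sum_{B\cap T=\emptyset}(\epsilon p)^B\le e^{\epsilon k}.
\end{align*}
Jensen's inequality now gives $\E e^{\pm\lambda\Delta}\le e^{2k\lambda^2}$. By Cauchy--Schwarz and conditional Jensen, $\E e^{\lambda(\Delta-\E[\Delta\mid T])/2}\le e^{2k\lambda^2}$. Returning to \eqref{split}, we get $\E e^{\lambda(W-\E W)/4}\le e^{Ck\lambda^2}$. Thus \eqref{mgfW} holds for $|\lambda|\le\lambda_0$, where $\lambda_0\in(0,1/2]$ is absolute.

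We have $\log\mu(X)+H(\mu)=W-\E W+Z$, where $Z=\sum_i(X_i-p_i)\log p_i$. By \eqref{tangent},
\begin{align}
\log\E e^{\lambda Z}\le\sum_ip_i(p_i^\lambda-1-\lambda\log p_i)\le\frac{\lambda^2}2\sum_ip_i^{1-|\lambda|}\log^2p_i. \label{linear}
\end{align}
This is at most $Cn\lambda^2$ for $|\lambda|\le1/2$, because a power of $p_i$ absorbs the logarithm, as in \cite{zhao20}. Cauchy--Schwarz proves \eqref{mgfL} for $|\lambda|\le\lambda_0/2$.

For the remaining $\lambda$, let $(U,m)$ be either $(W,k)$ or $(\log\mu(X),n)$. In both cases $U\le0$, since $W\le F(X,1)\le0$ by \eqref{onesided}. Also $\E e^{-U}\le e^m$, since this expectation is $\prod_i(1+p_i)$ or $2^n$. Hence $-m\le\E U\le0$ and $\E e^{\lambda(U-\E U)}\le e^{|\lambda|m}$ for all $\lambda\ge-1$. When $|\lambda|\ge\lambda_0/2$, this is at most $e^{Cm\lambda^2}$.

The variance bounds follow by letting $\lambda\to0$. The tail bounds follow from Markov's inequality with $\lambda=\pm t/(2Cm+t)$.
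\end{proof}

\begin{remark}
The order $n$ in \eqref{mgfL} is attained by independent $\textnormal{Ber}(1/3)$ variables. The range $\lambda\ge-1$ is also optimal, for the reason given in Proposition 1 of \cite{zhao20}: when $n=1$ and $\lambda<-1$, we have $\E\mu(X)^\lambda\ge p_1^{1+\lambda}\to\infty$ as $p_1\to0$. Our constant $C$ is large, and for independent variables the explicit bounds of \cite{zhao20} and \cite{ren} are preferable.
\end{remark}

\begin{remark}
The estimate $-k\le\E W\le0$ already follows from the entropy bounds of \cite{aov}, which require only that $g$ be log-concave. Together with the theorem of \cite{bm}, this might suggest that Theorem~\ref{main} holds whenever $g$ is homogeneous and strongly log-concave, that is, whenever all its nonzero derivatives $\partial^Tg$ are log-concave on the positive orthant. The next proposition shows that it does not, and that \eqref{poincare} is sharp for that class.
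\end{remark}

\begin{proposition}
For arbitrarily large $n$, there is a law $\mu$ on $\{0,1\}^n$ with a homogeneous, strongly log-concave generating polynomial such that $\Var\log\mu(X)\ge n(\log n)^2/C$.
\end{proposition}
\begin{proof}
Let $m$ be large, $r=\lceil m/2+m^{2/3}\rceil$ and $n=m+r$. On the $m$-element subsets of $[n]$, let $\mu(S)$ be proportional to $1/\binom{r}{|S\cap[r]|}$. Up to a constant, $g$ is the polarization of $\sum_{j\le r}\binom mjx^jy^{m-j}$, with $r$ copies of $x$ and $m$ copies of $y$. The coefficients of this bivariate polynomial are ultra log-concave with no internal zeros, so it is Lorentzian. Polarization preserves this property, and Lorentzian polynomials are strongly log-concave \citep[Example 2.26, Proposition 3.1 and Theorem 2.30]{bh}.

The count $J=|X\cap[r]|$ is $\textnormal{Binomial}(m,1/2)$ conditioned on $J\le r$, an event whose probability tends to one. The log-likelihood is a function of $J$. For $|j-m/2|\le2\sqrt m$, its increment from $j$ to $j+1$ is $\log\{(j+1)/(r-j)\}\ge\frac14\log m$. By the central limit theorem, with probability bounded away from zero, two independent copies of $J$ lie in this window and differ by at least $\sqrt m$. The variance is therefore at least $m(\log m)^2/C$.
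\end{proof}

Since \eqref{mgfW} does not involve $n$, the bound improves when the ones are sparse.

\begin{corollary}\label{sparse}
Let $\mu$ be strongly Rayleigh and $\Lambda=\log(en/k)$. Then $\Var\log\mu(X)\le C\sum_ip_i(1+\log^2p_i)$ and, for every $t>0$,
\begin{align*}
\PP\big(|\log\mu(X)+H(\mu)|\ge t\big)\le2\exp\left\{-\frac{t^2}{C(k\Lambda^2+t\Lambda)}\right\}.
\end{align*}
\end{corollary}
\begin{proof}
The variance bound follows from \eqref{mgfW} and \eqref{linear}. We have $\log^2p_i\le C\Lambda^2p_i^{-1/(4\Lambda)}$, and concavity gives $\sum_ip_i^{1-1/(2\Lambda)}\le k(n/k)^{1/(2\Lambda)}\le\sqrt e\,k$. So \eqref{linear} is at most $Ck\Lambda^2\lambda^2$ for $|\lambda|\le1/(4\Lambda)$. Combine this with \eqref{mgfW} by Cauchy--Schwarz, and apply Markov's inequality.
\end{proof}

For $k$ independent multinoulli variables with $K$ categories each, $\Lambda=\log(eK)$. Corollary~\ref{sparse} then gives the rate of \cite{zhao22}, which is shown there to be optimal. Theorem~\ref{main} also controls the entropy of an arbitrary law that is close to a strongly Rayleigh model.

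\begin{corollary}
Let $\mu$ be strongly Rayleigh, let $\nu$ be any law on $\{0,1\}^n$, and let $D=\E_\nu\log(\nu/\mu)$. Then $|H(\nu)-H(\mu)|\le C\sqrt{nD}$.
\end{corollary}
\begin{proof}
We may assume $0<D\le n$. By \eqref{mgfL} and the Gibbs variational principle, $\lambda\{\E_\nu\log\mu+H(\mu)\}\le D+Cn\lambda^2$ for $|\lambda|\le1$. Take $\lambda=\pm\sqrt{D/n}$ and use $H(\nu)=-\E_\nu\log\mu-D$.
\end{proof}

\section{Extension to Continuous Observations}
The absence of $n$ from \eqref{mgfW} also allows a passage to continuous spaces. Let $\nu$ be a $\sigma$-finite measure, let $\varphi_1,\dots,\varphi_k$ be orthonormal in $L^2(\nu)$, and put $K(x,y)=\sum_j\varphi_j(x)\overline{\varphi_j(y)}$. The projection determinantal process with kernel $K$ is the random vector $(\xi_1,\dots,\xi_k)$ with density $\det[K(x_i,x_j)]/k!$ relative to $\nu^{\otimes k}$. Its intensity is $K(x,x)$, so the analogue of $W$ is
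\begin{align*}
W_K=\log\det[K(\xi_i,\xi_j)]-\sum_{i=1}^k\log K(\xi_i,\xi_i).
\end{align*}

\begin{theorem}\label{continuous}
For every such kernel and every $\lambda\ge-1$, we have $\E e^{\lambda(W_K-\E W_K)}\le e^{Ck\lambda^2}$.
\end{theorem}
No smoothness or decay of $K$ is assumed, and the constant does not depend on the underlying space.
\begin{proof}
Let $v(x)$ be the unit vector in $\mathbb{C}^k$ in the direction of $(\varphi_1(x),\dots,\varphi_k(x))$, and let $\pi$ be its law under $K(x,x)\nu(dx)/k$. Then $\int vv^*\,d\pi=I/k$. Put $\Gamma=|\det(v_1,\dots,v_k)|^2$. The vectors $v(\xi_1),\dots,v(\xi_k)$ have density $k^k\Gamma/k!$ relative to $\pi^{\otimes k}$, and $W_K=\log\Gamma$. The assertion therefore depends only on $\pi$.

Suppose that $\pi$ is supported on finitely many vectors $y_1,\dots,y_n$, and let $p_i=k\pi(\{y_i\})$. The set of selected indices has law $\mu(S)=p^S\,\Gamma((y_i)_{i\in S})$ on $k$-element sets. By the Cauchy--Binet formula, its generating polynomial is $\det(\sum_iz_ip_iy_iy_i^*)$. This is stable, because the matrix has positive definite imaginary part when all $z_i$ are in the upper half-plane. The marginals are $p_i$, so $W_K=W$ and \eqref{mgfW} applies.

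In general, take finitely supported laws $\pi_m$ on the sphere that converge weakly to $\pi$. Then $\Sigma_m=k\int vv^*\,d\pi_m\to I$. Replace $\pi_m$ by the image of $\|\Sigma_m^{-1/2}v\|^2\pi_m(dv)$ under the map $v\mapsto\Sigma_m^{-1/2}v/\|\Sigma_m^{-1/2}v\|$. The new laws have second moment exactly $I/k$, and they still converge to $\pi$. For $\lambda>-1$, the functions $\Gamma^{1+\lambda}$ and $\Gamma\log\Gamma$ are bounded and continuous, so the inequality passes to the limit. Fatou's lemma gives the case $\lambda=-1$.
\end{proof}

Our last statement concerns the logarithmic energy of orthogonal polynomial ensembles, which include the planar Coulomb gases at inverse temperature $2$. For a related energy in a smooth geometric setting, \cite{wu} computes the variance asymptotically and finds it linear in the number of points. The bound below holds for every $k$ and requires no regularity of the weight.

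\begin{corollary}
Let $\nu$ be a finite measure on $\mathbb{C}$ with at least $k$ points in its support and a finite moment of order $2k-2$. Let $K$ be the reproducing kernel of the polynomials of degree less than $k$ in $L^2(\nu)$. Let $(\xi_1,\dots,\xi_k)$ have density proportional to $\prod_{i<j}|x_i-x_j|^2$ relative to $\nu^{\otimes k}$, and put
\begin{align*}
\mathcal{E}=\sum_{i\ne j}\log\frac1{|\xi_i-\xi_j|}+\sum_i\log K(\xi_i,\xi_i).
\end{align*}
Then $\Var\mathcal{E}\le Ck$ and, for every $t>0$,
\begin{align*}
\PP\big(|\mathcal{E}-\E\mathcal{E}|\ge t\big)\le2\exp\left\{-\frac{t^2}{C(k+t)}\right\}.
\end{align*}
\end{corollary}
\begin{proof}
By the Vandermonde identity, $\det[K(x_i,x_j)]$ is a constant multiple of $\prod_{i<j}|x_i-x_j|^2$. Hence $\mathcal{E}+W_K$ is constant, and Theorem~\ref{continuous} applies.
\end{proof}

\end{document}
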